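# When Do the Predictions of a Scoring System Determine Its Points?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scoring system is a linear classifier with small integer coefficients, and its users read these coefficients as statements about the features. On binary features, however, different coefficient vectors can make identical predictions, even when they are coprime. We ask when the predictions determine the coefficients, and answer the question up to a constant factor. Draw the coefficients of a scoring system with $P$ binary features uniformly from $\{-\Lambda,\ldots,\Lambda\}$. If $\Lambda=o(2^P/P)$, then with probability tending to one they are the unique smallest integer representation of their classifier. If $\Lambda\ge 2\cdot 2^P/P$, this is exponentially unlikely. In particular, the number of threshold functions with coefficients bounded by $\Lambda$ is asymptotic to $(2\Lambda+1)^{P+1}$ throughout the first range. We also show that a Supersparse Linear Integer Model (SLIM) recovers the coefficients exactly from $N$ noisy uniform examples once $\min\{N,2^P\}\ge CP\Lambda$, and that no method can do so when $\min\{N,2^P\}\le P\Lambda/2$. The proofs rest on an exponential concentration inequality for the solutions of a random subset sum problem, which holds down to order $\sqrt P$ solutions per target.

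## 1 Introduction

*Scoring systems* give each feature an integer number of points and compare the total with a threshold. Much of their appeal is that the points can be interpreted: a risk factor worth 4 points appears to matter twice as much as one worth 2. Ustun and Rudin (2016) learn such models with SLIM, an integer program that minimizes the 0–1 loss. They note that multiplying all coefficients by a positive constant changes no prediction, and they remove this redundancy with a tiny $\ell_1$-penalty that forces the coefficients to be coprime.

On binary features, scaling is not the only redundancy. There are finitely many inputs, so each classifier has a whole cone of representations, and the smallest integer point of this cone need not be unique. It is therefore unclear whether the points returned by SLIM resemble those of the rule that generated the labels. The two SLIM scoring systems printed by Ustun and Rudin add a small puzzle. Their points are $(4,4,2,2,-6)$ and $(4,2,2,-2,-4)$. All of these numbers are even, and only the odd intercepts make the models coprime.

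In this paper, we determine when the predictions of a typical scoring system identify its points. We make four contributions.

- We prove a lower bound on the error of an integer model in terms of its distance from the multiples of the true model. The bound detects a change of one point in one coefficient.
- We show that identifiability breaks down at $\Lambda\asymp 2^P/P$. Below this scale, almost all coefficient vectors are unique minimum-sum representations, and so define distinct classifiers.
- We show that exact recovery from $N$ examples is possible precisely when $\min\{N,2^P\}\gtrsim P\Lambda$, and that SLIM attains this bound. SLIM then returns twice the true points and an odd intercept, which is the pattern seen above.
- We prove that the inputs closest to the decision boundary are distributed like those in a much wider band, with exponentially small failure probability.

Section 2 sets up the problem. Section 3 states the bounds on identification and recovery, and Section 4 states the concentration inequality behind them. All proofs are in Appendix A.

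### 1.1 Related Work

**Scoring Systems.** The theory in Ustun and Rudin (2016) concerns accuracy. It consists of discretization bounds obtained by rounding and generalization bounds obtained by counting coefficient vectors. Chi and Birbil (2026) give related guarantees for net benefit. These results do not say whether the coefficients are identified.

**Threshold Functions.** Minimum integer representations are a classical subject (Muroga, 1971). They can require coefficients of size $P^{(1/2-o(1))P}$ (Håstad, 1994), and the cases where they are not unique have been enumerated for up to nine variables (Freixas and Molinero, 2009; Kurz, 2012). Kahn et al. (1995) showed that there are $2^{P^2-P\log_2P+O(P)}$ threshold functions, and Xie (2026) obtained the asymptotic formula $2\binom{2^P-1}{P}$. These counts place no bound on the coefficients. Anthony (2026) studies how many well-chosen examples specify a threshold function. We know of no earlier result that locates the scale at which typical integer vectors stop being minimal, or that counts bounded-weight threshold functions asymptotically up to that scale.

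**Recovery from Signs.** For $\pm1$ weights, exact recovery from $O(P)$ examples goes back to Gardner and Derrida (1989), Györgyi (1990), and Baum and Lyuu (1991). Barbier et al. (2019) give sharp asymptotics for fixed priors. In our setting the coefficient range may grow exponentially with $P$, so the discreteness of the inputs matters. Standard results on one-bit sensing with discrete measurements either have an error floor that is at least inverse polynomial in $P$ (Ai et al., 2014) or add random thresholds (Dirksen and Mendelson, 2021).

**Random Subset Sums.** Perfect partitions of $P$ random integers disappear at $\Lambda\asymp2^P/\sqrt P$ (Borgs et al., 2001), and the near-optimal partitions have Poisson statistics (Borgs et al., 2009). These results use moments of fixed order, whereas we need moments of order proportional to $P$. Tikhomirov (2020) proves upper bounds on the concentration of subset sums, with exponentially small failure probability, for ranges up to $(2-\varepsilon)^P$. We need two-sided estimates up to $2^P/P$.

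We borrow several tools. The split into nearly sparse and spread-out directions follows Rudelson and Vershynin (2008), and the use of the Littlewood–Offord constant $3/8$ follows Odlyzko (1988). Lemma 7 uses the smoothing method of Esseen (1966). The Gaussian shift in Lemma 5 is familiar from the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991).

## 2 Methodology

Inputs lie in $\mathcal X=\{1\}\times\{0,1\}^P$, and $x$ denotes a uniformly random input. For a coefficient vector $w=(w_0,\ldots,w_P)$, we write $w'=(w_1,\ldots,w_P)$ for its points and $\bar w=w_0+\frac12\sum_{j\ge1}w_j$ for its mean score. The Euclidean norm is $|\cdot|$, and $e_0=(1,0,\ldots,0)$. With $z=(2x_j-1)_{j=1}^P$, we have
$$w^Tx=\bar w+\tfrac12\langle w',z\rangle,\qquad \|w\|_{\mathcal X}^2:=\mathbb E_x(w^Tx)^2=\bar w^2+\tfrac14|w'|^2 .$$
The classifier $f_w$ predicts $+1$ if $w^Tx>0$ and $-1$ otherwise.

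For an integer $\Lambda\ge1$, the *true model* $\lambda$ is drawn uniformly from $\mathcal L_\Lambda=\{-\Lambda,\ldots,\Lambda\}^{P+1}$. Its scores are of order
$$\sigma:=\Lambda\sqrt P .$$
The training data are $N$ independent uniform inputs $x_i$, with labels $y_i$ obtained by flipping $f_\lambda(x_i)$ independently with probability $\nu\in[0,\frac12)$. For a fixed integer $K\ge3$, SLIM solves
$$\min_{w\in\mathcal L_{K\Lambda}}\ \frac1N\sum_{i=1}^N\mathbb 1[y_iw^Tx_i\le0]+C_0\|w'\|_0+\epsilon\|w\|_1. \tag{1}$$
We assume that $C_0\ge0$, $\epsilon>0$ and $C_0P+\epsilon K\Lambda(P+1)<1/N$, so that the penalties never outweigh one mistake.

The loss in (1) counts a zero score as a mistake. We define the error of $w$ in the same way:
$$R(w)=\Pr\nolimits_x[f_\lambda(x)\,w^Tx\le0].$$
When $\lambda'\ne0$, we measure the distance from $w$ to the multiples of $\lambda$ by
$$r(w)=\|w-t(w)\lambda\|_{\mathcal X},\qquad t(w)=\langle w',\lambda'\rangle/|\lambda'|^2 .$$

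Some vectors reproduce $f_\lambda$ for a trivial reason. We call $w$ a *dilate* of $\lambda$ if
$$w=a\lambda+u\quad\text{with } a\in\mathbb Z,\ u\in\mathbb Z^{P+1},\ \text{and } -a<u^Tx<0\text{ for all }x\in\mathcal X .$$

**Remark 1.** Every dilate has $R(w)=0$, because the scores of $\lambda$ are integers. The simplest dilate is $\lambda^\circ:=2\lambda-e_0$, the usual device for breaking ties. It has even points and an odd intercept.

**Remark 2.** Every dilate $w$ satisfies $w_j\ge\lambda_j^\circ$ when $\lambda^\circ_j>0$, and $w_j\le\lambda^\circ_j$ when $\lambda^\circ_j<0$. To see this, note that $u^Tx$ takes values in $[1-a,-1]$. Hence $a\ge2$, $u_0\in[1-a,-1]$, and $|u_j|\le a-2$ for $j\ge1$. If $j\ge1$ and $\lambda_j\neq0$, then $\operatorname{sign}(\lambda_j)w_j\ge a|\lambda_j|-(a-2)\ge2|\lambda_j|$. If $\lambda_0\ge1$, then $w_0\ge a(\lambda_0-1)+1\ge2\lambda_0-1$. If $\lambda_0\le0$, then $w_0\le a\lambda_0-1\le2\lambda_0-1$.

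## 3 Bounds on Identification and Recovery

### 3.1 Identification from Predictions

We first show that, among integer models of comparable size, only the dilates reproduce the predictions of a typical $\lambda$.

**Theorem 1 (Error–Distance Bound).** *Fix $\delta\in(0,1)$ and $K\ge3$. There are $c>0$ and $P_0$ such that the following holds with probability at least $1-\delta$ whenever $P\ge P_0$ and $\Lambda\le c\,2^P/P$. Every $w\in\mathbb Z^{P+1}$ with $\|w'\|_1\le K\Lambda P$ is either a dilate of $\lambda$ or satisfies*
$$R(w)\ \ge\ c\,\min\Big\{1,\ \frac{1+r(w)}{\Lambda\sqrt P}\Big\}.$$

*Proof.* See Appendix A.

Call $\lambda$ *minimal* if it is the unique minimizer of $\|w\|_1$ among all $w\in\mathbb Z^{P+1}$ with $f_w=f_\lambda$. A minimal vector can be read off from its predictions. Let $T(P,\Lambda)$ be the number of distinct classifiers $f_w$ with $w\in\mathcal L_\Lambda$.

**Theorem 2 (Identifiability Threshold).**

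*(i) For every $\delta\in(0,1)$ there are $c>0$ and $P_0$ such that, if $P\ge P_0$ and $\Lambda\le c\,2^P/P$, then $\lambda$ is minimal with probability at least $1-\delta$. Consequently,*
$$T(P,\Lambda)=(1-o(1))(2\Lambda+1)^{P+1}\quad\text{whenever }\Lambda=o(2^P/P).$$

*(ii) If $\Lambda\ge2\cdot2^P/P$, then $T(P,\Lambda)\le0.83^P(2\Lambda+1)^{P+1}$, and $\lambda$ is minimal with probability at most $0.83^P$.*

*Proof.* See Appendix A.

Part (i) shows that the lower bound of Kahn et al. (1995) is already attained with coefficients of size $O(2^P/P)$. It also bears on generalization bounds that use the term $\log|\mathcal L_\Lambda|$. For $\Lambda=o(2^P/P)$, removing every redundant coefficient vector lowers this term by only $o(1)$.

Theorem 4 of Ustun and Rudin (2016) replaces $|\mathcal L_\Lambda|$ by a count of Farey points. In dimension $P+1$ that count is at most $\sum_{q\le\Lambda}q^{P+1}$, which is $o(T(P,\Lambda))$ in this range. It is therefore not an upper bound on the number of classifiers.

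### 3.2 Recovery from Training Data

The next result shows that the sample size and the size of the input space play the same role.

**Theorem 3 (Exact Recovery Threshold).**

*(i) Fix $\delta\in(0,1)$, $\nu\in[0,\frac12)$ and $K\ge3$. There are $C$ and $P_0$ such that, if $P\ge P_0$ and*
$$\min\{N,2^P\}\ge C\,P\Lambda,$$
*then with probability at least $1-\delta$ the unique solution of (1) is $2\lambda-e_0$.*

*(ii) If $\min\{N,2^P\}\le P\Lambda/2$, then every estimator outputs $\lambda$ with probability at most $0.83^P$, even when $\nu=0$.*

*Proof.* See Appendix A.

No logarithmic factor separates the two parts. Combining the smallest error in Theorem 1 with the Occam bound would require order $P^{3/2}\Lambda\log(2\Lambda)$ examples. We avoid this loss because few models have an error that small.

## 4 Equidistribution Near the Decision Boundary

Two similar models disagree mostly on inputs with scores near zero. To describe these inputs, we use triangular windows on the two sides of the boundary. For an integer $h\ge1$, define probability distributions on $\mathbb Z$ by
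$$\psi_h^+(y)=\frac{\max\{0,\,h-|y-h|\}}{h^2},\qquad \psi_h^-(y)=\psi_h^+(1-y).$$
Both are bounded by $1/h$. They are supported in $[1,2h)$ and $(-2h,0]$, respectively, and for $h=1$ they are the point masses at $1$ and $0$. For $g:\mathcal X\to\mathbb R$, set
$$\mu_h^\pm(g)=\sigma\,\mathbb E_x\big[g(x)\,\psi_h^\pm(\lambda^Tx)\big].$$
When $h$ is of order $\sigma$, the central limit theorem describes $\mu_h^\pm$. The following result transfers that description to every narrower window.

**Theorem 4 (Equidistribution in Narrow Windows).** *There is an absolute constant $c_0>0$ with the following property. Fix $\varepsilon>0$, let $\zeta>0$ be small enough in terms of $\varepsilon$, and let $P$ be large enough in terms of $\varepsilon$ and $\zeta$. Suppose that $\Lambda\le\zeta^22^P/(2P)$, and set $L=\lfloor\zeta\sigma\rfloor$. Then for every $1\le h\le L$, either sign, and every fixed $g:\mathcal X\to[-1,1]$,*
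$$\Pr\nolimits_\lambda\Big[\,|\mu_h^\pm(g)-\mu_L^\pm(g)|>\varepsilon\Big]\le\exp\big(-c_0\min\{P,\,h\sqrt P\}\big).$$

*Proof.* See Appendix A.

At the largest permitted $\Lambda$, a window of width $h$ contains on the order of $h\sqrt P$ inputs. For $h\le\sqrt P$, the exponent is thus of the order that independent inputs would give, although all $2^P$ scores are generated by $P+1$ random numbers.

It is important that $c_0$ does not depend on $\varepsilon$. A failure probability of $e^{-c_0P}$ is too large for a union bound over a fine net of directions. In Lemma 5, we make up for this by taking $\varepsilon$ small.

## 5 Conclusion

We have shown that the predictions of a typical scoring system determine its points until the coefficient range reaches order $2^P/P$. Throughout this range, SLIM recovers the points from an order-optimal number of noisy examples, and returns them doubled because its loss penalizes ties.

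Our results assume uniform features, a uniformly drawn true model and large $P$, so they make no claim about any particular small dataset. They concern the optimum of (1) rather than the time needed to find it. Sharp constants, correlated features and very sparse true models remain open.

## Appendix A: Proofs of Theorems

We write $n=P+1$, and $\|\alpha\|_{\mathbb T}$ for the distance from $\alpha$ to $\mathbb Z$. All $o(1)$ terms refer to $P\to\infty$ and are uniform in $\Lambda$. Theorems 2 and 3 follow from Theorem 1, which follows from Theorem 4. The only earlier result used in the proof of Theorem 4 is Lemma 1.

### Preliminaries

**Lemma 1.** *The function $\varphi(\alpha)=\mathbb E\,e^{2\pi i\alpha\lambda_1}$ satisfies $|\varphi(\alpha)|\le(1+\Lambda^2\|\alpha\|_{\mathbb T}^2)^{-1/2}$.*

*Proof.* Let $|\alpha|\le\frac12$ and $d=2\Lambda+1$, so that $\varphi(\alpha)=\sin(\pi d\alpha)/(d\sin\pi\alpha)$. If $|\alpha|\ge1/d$, then $|\varphi|\le1/(2d|\alpha|)$ and $4d^2\alpha^2\ge1+\Lambda^2\alpha^2$. Otherwise, we use $1-\cos2\pi y\ge8y^2$ for $|y|\le\frac12$ and $\mathbb E\lambda_1^2\ge\Lambda^2/3$ to get $0\le\varphi\le1-\frac83\Lambda^2\alpha^2$. ∎

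**Lemma 2.** *The number of $u\in\mathbb Z^n$ with $\|u\|_{\mathcal X}\le\rho$ is at most $\exp(\min\{6\rho\sqrt n,\ 13\rho^{4/3}n^{1/3}\})$.*

*Proof.* The map $u\mapsto(2\bar u,u')$ is an injection into the integer points of a Euclidean ball of radius $d=2\rho$. For $s>0$, there are at most
$$e^{sd^2}\Big(\sum_{k\in\mathbb Z}e^{-sk^2}\Big)^n\le\exp\Big(sd^2+\frac{2n}{e^s-1}\Big)$$
such points. Use $e^s-1\ge s$ with $s=\sqrt n/d$, or $e^s-1\ge s^2/2$ with $s=(n/d^2)^{1/3}$. ∎

Set $D=2/\sqrt\delta$ and $\beta=10^{-3}$. We call $\lambda$ *typical* if:

- (T1) $\sigma/2\le|\lambda'|\le\sigma$;
- (T2) $|\bar\lambda|\le D\sigma$;
- (T3) $\operatorname{dist}(t\lambda',\mathbb Z^P)>\beta\sqrt P$ whenever $\|t\|_{\mathbb T}\ge1/(2\Lambda)$.

**Lemma 3.** *If $\Lambda\le2^P$, then $\lambda$ is typical with probability at least $1-\delta/4-o(1)$.*

*Proof.* Hoeffding's inequality gives (T1) with probability $1-o(1)$. Since $\mathbb E\bar\lambda^2\le\sigma^2$, (T2) fails with probability at most $\delta/4$.

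For (T3), it suffices to consider $t\in[1/(2\Lambda),1/2]$. Take a grid of spacing $\beta/\Lambda$ in this interval. If (T3) fails, then some grid point has $\operatorname{dist}(t\lambda',\mathbb Z^P)\le2\beta\sqrt P$. Since $\cos^{200}(\pi\alpha)\ge1-100\pi^2\|\alpha\|_{\mathbb T}^2$, this grid point satisfies
$$\frac1P\sum_{j=1}^P\cos^{200}(\pi t\lambda_j)\ge0.99. \tag{2}$$
The mean of each summand is a convex combination of the values $\varphi(kt)$, $|k|\le100$, in which $k=0$ has weight $\binom{200}{100}2^{-200}<0.06$.

If $\|kt\|_{\mathbb T}\ge25/\Lambda$ for $1\le k\le100$, this mean is at most $0.1$ by Lemma 1. Hoeffding's inequality then bounds the probability of (2) by $4^{-P}$, and there are $O(2^P)$ grid points.

The other grid points lie within $25/\Lambda$ of a fraction with denominator at most 100, so there are $O(1)$ of them. For these the mean is at most $(1+\varphi(t))/2<0.95$, and (2) has probability $o(1)$. ∎

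We record two facts about a typical $\lambda$. Let $w\in\mathbb Z^n$ satisfy $\|w'\|_1\le K\Lambda P$. Write $t=t(w)$ and $r=r(w)$, and let $a$ be an integer nearest to $t$. By (T1),
$$|t|\le4K,\qquad|a|\le5K. \tag{3}$$
Suppose also that $r\le\beta\sqrt P/2$. Since $|w'-t\lambda'|\le2r$, (T3) gives $|t-a|<1/(2\Lambda)$. Then $a\lambda'$ is the integer vector closest to $t\lambda'$, so $|t-a||\lambda'|\le2r$. As $\|\lambda\|_{\mathcal X}\le(D+1)\sigma$, we obtain
$$|t-a|\le4r/\sigma,\qquad\|w-a\lambda\|_{\mathcal X}\le C_1r,\qquad C_1:=4D+5. \tag{4}$$

### Proof of Theorem 1 (Error–Distance Bound)

We begin with the wide windows, of width $L=\lfloor\zeta\sigma\rfloor$.

**Lemma 4.** *There is $\kappa>0$, depending only on $D$, with the following property. Fix $\zeta\in(0,\frac12]$, $M>0$, and a bounded continuous $F\ge0$. Uniformly over typical $\lambda$ and over $v\in\mathbb R^n$ with $\|v\|_{\mathcal X}\le M$ and $|\langle v',\lambda'\rangle|\le M\Lambda$,*
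$$\mu_L^\pm(F(v^Tx))\ge\kappa\,\mathbb E_xF(v^Tx)-o(1),\qquad\mu_L^\pm(1)\le1.6+o(1).$$

*Proof.* It suffices to consider a sequence of instances along which $(v^Tx,\lambda^Tx/\sigma)$ converges in law to some $(V,Y)$. Let $J=\{j\ge1:|v_j|>P^{-1/4}\}$, so that $|J|\le4M^2\sqrt P$. The variables $z_j$ with $j\in J$ contribute $o(1)$ to the variance of $\lambda^Tx/\sigma$.

The contributions of the other $z_j$ to $v^Tx$ and to $\lambda^Tx/\sigma$ have coefficients $o(1)$. Their covariance is at most $(M\Lambda+2M\Lambda\sqrt{|J|})/\sigma=o(1)$ in absolute value. By the Lindeberg theorem they are asymptotically independent Gaussians, and they are independent of $(z_j)_{j\in J}$. Thus $Y$ is independent of $V$, and is Gaussian with mean in $[-D,D]$ and standard deviation in $[\frac14,\frac12]$.

Let $\Psi$ be the triangular probability density on $[0,2\zeta]$. Then $\sigma\psi_L^\pm(y)-\Psi(\pm y/\sigma)\to0$ uniformly in $y$, so
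$$\mu^\pm_L(F(v^Tx))\to\mathbb EF(V)\cdot\mathbb E\Psi(\pm Y).$$
The last factor is an average of the density of $Y$ over points of $[-1,1]$. It lies between a constant $\kappa(D)>0$ and $4/\sqrt{2\pi}<1.6$. ∎

From now on, fix a continuous $F$ with $\mathbb 1_{[1/2,10]}\le F\le\mathbb 1_{[1/4,11]}$. We claim that
$$\mathbb E_xF(v^Tx)\ge\tfrac1{12}\quad\text{if }\|v\|_{\mathcal X}=1\text{ and }\bar v\ge0. \tag{5}$$
Indeed, $v^Tx-\bar v$ is symmetric, with variance $d^2=1-\bar v^2$ and fourth moment at most $3d^4$. By the Paley–Zygmund inequality it is at least $d/2$ with probability at least $3/32$. Moreover, $\bar v+d/2\ge\frac12$ and $\Pr[v^Tx>10]\le1/100$.

**Lemma 5.** *Fix $b,\varepsilon\in(0,1)$. Let $\zeta$ be small enough in terms of $b$ and $\varepsilon$, and let $\Lambda\le\zeta^22^P/(2P)$. Outside an event of probability $o(1)$, every typical $\lambda$ satisfies*
$$\big|\mu_h^\pm(F(v^Tx))-\mu_L^\pm(F(v^Tx))\big|\le7\varepsilon$$
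*for both signs, all powers of two $h\in[b\sqrt P,L]$, and all $v\in\mathbb R^n$ with $\|v\|_{\mathcal X}=1$.*

*Proof.* Set $\rho=\sqrt{c_0b}/2$, and let $\mathcal N$ be a standard Gaussian. There is a bounded function $H$ with
$$|\mathbb EH(\rho y+\mathcal N)-F(y)|\le\varepsilon\quad\text{for all }y\in\mathbb R. \tag{6}$$
To construct it, approximate $F(\cdot/\rho)$ uniformly by its convolution with a Fejér kernel. The Fourier transform of this convolution is continuous and compactly supported. Divide it by the Fourier transform of the Gaussian density and invert.

Fix $h$ and a sign, and let $\Delta=\mu^\pm_h-\mu^\pm_L$. For $\xi\in\mathbb R^n$, define
$$g_\xi(x)=H\big(\langle\xi,(1,z)\rangle/\sqrt n\big).$$
For small enough $\zeta$, Theorem 4 gives $\Pr_\lambda[|\Delta(g_\xi)|>\varepsilon]\le e^{-c_0bP}$ for each $\xi$, and the same bound for the constant function $1$. By Fubini's theorem and Markov's inequality, the following hold except with probability $2e^{-c_0bP/2}$:

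- the set $\mathcal B=\{\xi:|\Delta(g_\xi)|>\varepsilon\}$ has standard Gaussian measure at most $e^{-c_0bP/2}$;
- $|\Delta(1)|\le1$, so that $\mu^\pm_h(1)+\mu^\pm_L(1)\le5$ for typical $\lambda$, by Lemma 4.

Now take any $v$ with $\|v\|_{\mathcal X}=1$. Let $\xi$ be Gaussian with identity covariance and mean $\rho\sqrt n\,(\bar v,v'/2)$. Its density with respect to the standard Gaussian has second moment $e^{\rho^2n}$. By the Cauchy–Schwarz inequality,
$$\Pr[\xi\in\mathcal B]\le\big(e^{\rho^2n}e^{-c_0bP/2}\big)^{1/2}=o(1).$$
Hence $|\Delta(\mathbb E_\xi g_\xi)|\le\varepsilon+o(1)$.

Since $|(1,z)|^2=n$ for every input, $\mathbb E_\xi g_\xi(x)=\mathbb EH(\rho v^Tx+\mathcal N)$. By (6), $|\Delta(F(v^Tx))|\le6\varepsilon+o(1)$. A union bound over the $O(P)$ choices of $h$ and sign completes the proof. ∎

We now choose the constants, in the following order. Set
$$C_2=160K(C_1+1),\qquad\varepsilon=\kappa\,2^{-4C_2^2}/200,$$
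and let $\mathcal G_h$ be the set of functions $\mathbb 1[u^Tx\ge0]$ with $u\in\mathbb Z^n$ and $\|u\|_{\mathcal X}\le C_2h$. By the second bound in Lemma 2, we can choose $b\le\beta/(320K)$ so small that
$$|\mathcal G_h|\le\exp(c_0h\sqrt P/2)\quad\text{for all }h\le b\sqrt P .$$
Finally, choose $\zeta\le1/64$ small enough for Theorem 4 and Lemma 5, and require $c\le\zeta^2/2$.

By Theorem 4 and a union bound, with probability $1-o(1)$,
$$|\mu_h^\pm(g)-\mu_L^\pm(g)|\le\varepsilon\quad\text{for all }h\le\min\{L,b\sqrt P\}\text{ and }g\in\mathcal G_h. \tag{7}$$
With probability at least $1-\delta$, $\lambda$ is typical and satisfies both (7) and the conclusion of Lemma 5. Fix such a $\lambda$.

Let $w$ be an integer vector with $\|w'\|_1\le K\Lambda P$ that is not a dilate. Define $t,r,a$ as in (3), and set $v=w-t\lambda$ and $u=w-a\lambda$. Note that $\langle v',\lambda'\rangle=0$. If $0\le g\le1$ and $w$ errs on every input with $g(x)\psi_h^\pm(\lambda^Tx)>0$, then
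$$R(w)\ge(h/\sigma)\,\mu_h^\pm(g). \tag{8}$$

When $r>0$, choose $s\in\{\pm1\}$ with $s\bar v\ge0$ and set $g_v(x)=F(sv^Tx/r)$. By (5) and Lemma 4, $\mu_L^{-s}(g_v)\ge\kappa/13$. Suppose that $h\le r/(80K)$ and $g_v(x)\psi_h^{-s}(\lambda^Tx)>0$. Then $f_\lambda(x)=-s$, while (3) gives $sw^Tx\ge r/4-8Kh>0$. So (8) applies to $g_v$ with the sign $-s$ for every such $h$.

*Case 1: $r\ge80KL$.* Taking $h=L$ gives $R(w)\ge\kappa\zeta/26$.

In the next two cases $80K\le r<80KL$, and $h$ is the largest power of two that is at most $r/(80K)$. Thus $h\le L$ and $r<160Kh$. It suffices to show that $R(w)\ge\kappa h/(26\sigma)$.

*Case 2: $h\ge b\sqrt P$.* Lemma 5 gives $\mu_h^{-s}(g_v)\ge\kappa/13-7\varepsilon\ge\kappa/26$, and we apply (8).

*Case 3: $h<b\sqrt P$.* Here $r\le\beta\sqrt P/2$, so (4) holds. It follows that $g=\mathbb 1[su^Tx\ge10Kh]$ belongs to $\mathcal G_h$. On the window of width $L$,
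$$|u^Tx-v^Tx|=|t-a|\,|\lambda^Tx|\le8\zeta r\le r/8 .$$
Thus $g\ge g_v$ on this window, and (7) gives $\mu_h^{-s}(g)\ge\kappa/26$. If $g(x)\psi_h^{-s}(\lambda^Tx)>0$, then $f_\lambda(x)=-s$ and $sw^Tx\ge10Kh-2|a|h\ge0$. So (8) applies to $g$.

*Case 4: $r<80K$.* Again (4) holds. Since $w$ is not a dilate, some input $x^*$ has $u^Tx^*\ge0$ or $u^Tx^*\le-a$. In the first situation, let $g=\mathbb 1[u^Tx\ge0]$. Then $w$ errs wherever $g=1$ and $\lambda^Tx=0$. In the second, let $g=\mathbb 1[-u^Tx-a\ge0]$. Then $w$ errs wherever $g=1$ and $\lambda^Tx=1$.

In both situations $g\in\mathcal G_1$ and $\|u'\|_1\le|u'|^2\le4C_2^2$. So $g$ depends on at most $4C_2^2$ features, and $g(x^*)=1$ implies $\mathbb E_xg\ge2^{-4C_2^2}$. Also $|\langle u',\lambda'\rangle|\le4C_2^2\Lambda$. We apply Lemma 4 with a continuous function that agrees with $\mathbb 1_{[0,\infty)}$ on $\mathbb Z$, and then (7), to get $\mu_1^\pm(g)\ge\varepsilon$. By (8), $R(w)\ge\varepsilon/\sigma$.

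In each case the stated bound holds for a small enough $c$. ∎

### Proof of Theorem 2 (Identifiability Threshold)

(i) Apply Theorem 1 with $K=3$. Let $w\in\mathbb Z^n$ satisfy $f_w=f_\lambda$ and $\|w\|_1\le\|\lambda\|_1$. Then $2w-e_0$ has zero error, and its points have $\ell_1$-norm at most $3\Lambda P$. So it is a dilate of $\lambda$. Remark 2 gives $\|w\|_1=\|\lambda\|_1+\|w-\lambda\|_1$, and hence $w=\lambda$. Distinct minimal vectors define distinct classifiers, which gives the count.

(ii) Any $M$ points in $\mathbb R^{P+1}$ admit at most $2\sum_{i=0}^P\binom{M-1}{i}$ strict homogeneous linear dichotomies (Cover, 1965). Each $f_\lambda$ is realized strictly by $\lambda^\circ$. Since $\Lambda^{P-i}\ge1$ for $i\le P$, the number of distinct restrictions of the classifiers $f_\lambda$ to $M$ inputs is at most
$$2\Lambda^P(1+1/\Lambda)^M\le2^{-P}e^{M/\Lambda}\,|\mathcal L_\Lambda|. \tag{9}$$
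For $M\le P\Lambda/2$, this is at most $0.83^P|\mathcal L_\Lambda|$. Take $M=2^P$. ∎

### Proof of Theorem 3 (Exact Recovery Threshold)

(i) Apply Theorem 1 with $\delta/2$ in place of $\delta$. The event constructed in its proof includes typicality. Fix $\lambda$ in this event.

Let $w\in\mathcal L_{K\Lambda}$, and let $X_i$ be the loss of $w$ on example $i$ minus that of $\lambda^\circ$. Then $X_i=0$ unless $f_\lambda(x_i)w^Tx_i\le0$. In that case, $X_i=1$ if the label is not flipped, and $X_i\ge-1$ otherwise. With $\nu'=1-2\sqrt{\nu(1-\nu)}>0$, it follows that
$$\Pr\Big[\sum_iX_i\le0\Big]\le\inf_{s>0}\Big(1-R(w)+R(w)\big((1-\nu)e^{-s}+\nu e^s\big)\Big)^N\le e^{-\nu'NR(w)}. \tag{10}$$

We claim that, for $\rho\ge1$, at most $\exp(C_3\rho\sqrt P)$ vectors $w\in\mathcal L_{K\Lambda}$ have $r(w)\le\rho$, where $C_3$ depends only on $K$ and $\delta$. For $\rho\le\beta\sqrt P/2$, this follows from (3), (4) and Lemma 2.

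For larger $\rho$, round $t(w)$ to a grid in $[-4K,4K]$ of spacing $1/\|\lambda\|_{\mathcal X}$. The grid has at most $e^P\le\exp(2\rho\sqrt P/\beta)$ points. Two vectors with the same grid point differ by an integer vector of $\|\cdot\|_{\mathcal X}$-norm at most $4\rho$. Lemma 2 now gives the claim.

We sum (10) over all $w$ that are not dilates. There are at most $|\mathcal L_{K\Lambda}|\le e^{4KP\Lambda}$ such vectors with $1+r(w)\ge\sigma$. We group the others by the integer $\rho$ with $\rho-1\le r(w)<\rho$. Since $N\ge CP\Lambda$, Theorem 1 bounds the sum by
$$e^{(4K-\nu'cC)P\Lambda}+\sum_{\rho\ge1}e^{(C_3-\nu'cC)\rho\sqrt P},$$
which is $o(1)$ for large $C$.

Thus, with probability $1-o(1)$, every minimizer of the training loss is a dilate. By our assumption on the penalties, so is every solution of (1). All dilates have the same loss. By Remark 2, $\lambda^\circ\in\mathcal L_{K\Lambda}$ has a strictly smaller penalty than every other dilate.

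(ii) Condition on the inputs, of which at most $M=\min\{N,2^P\}$ are distinct. The law of the labels depends on $\lambda$ only through the restriction of $f_\lambda$ to these inputs. The success probabilities of an estimator therefore sum to at most one over all $\lambda$ with a given restriction. Now apply (9). ∎

### Proof of Theorem 4 (Equidistribution in Narrow Windows)

In this proof, $C$ and $c$ denote positive absolute constants that may change from line to line. We will compute a high moment over well-conditioned sets of inputs only, and then show that the other sets rarely occur.

Two vectors in $\{\pm1\}^p$ are *near* if the first differs from the second, or from its negative, in at most $p/100$ coordinates. There are at most $1.06^p$ sets of at most $p/100$ coordinates. Given constants $C_*\ge1$ and $\eta>0$, a sign matrix $Z$ with $p$ columns is *spread* if:

- (S1) no two rows are near;
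- (S2) $\|Z\|_{\rm op}\le C_*\sqrt p$;
- (S3) for every real $\theta$, at least $\eta p$ entries of $\theta^TZ$ have absolute value at least $\eta|\theta|$.

Deleting rows preserves these properties.

**Lemma 6.** *There are absolute constants $C_*,\eta,c_*>0$ such that the following holds for large $p$. Let $Z$ have at most $c_*p$ rows, the first equal to $(1,\ldots,1)$ and the others independent and uniform in $\{\pm1\}^p$. Then*
$$\Pr[\text{(S1) holds but }Z\text{ is not spread}]\le0.45^p,\qquad\Pr[Z\text{ is not spread}]\le0.55^p .$$

*Proof.* Changing the signs of columns does not affect (S1)–(S3), so we may assume that all entries are independent and uniform. For large $C_*$, (S2) fails with probability at most $4^{-p}$ (Vershynin, 2018, Theorem 4.4.5). We verify (S3) for unit vectors $\theta$, on the event that (S1) and (S2) hold. The case of one row is trivial. Let $\theta^\flat$ be $\theta$ with its two largest entries in absolute value set to zero, and fix $\alpha=1/(60C_*)$.

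Suppose first that $|\theta^\flat|\le\alpha$. The largest entry of $\theta$ is at least $\frac12$ in absolute value. By (S1), the two leading terms of $\theta^TZ$ reinforce each other in at least $p/100$ columns. By (S2), the other terms contribute more than $\frac14$ in at most $16C_*^2\alpha^2p\le p/200$ columns. So (S3) holds for $\theta$ if $\eta\le1/200$.

Now suppose that $|\theta^\flat|>\alpha$. For a small absolute $\alpha'>0$, each entry of $\theta^TZ$ lies in $[-\alpha',\alpha']$ with probability at most $3/8$. If three entries of $\theta$ exceed $\alpha'$ in absolute value, this is the Littlewood–Offord bound for three terms (Erdős, 1945). Otherwise, the Berry–Esseen theorem applied to $\theta^\flat$ bounds the probability by $C\alpha'/\alpha$.

For small $\eta\le\alpha'/2$, the probability that fewer than $2\eta p$ entries exceed $\alpha'$ in absolute value is therefore at most
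$$\binom p{\lfloor2\eta p\rfloor}(3/8)^{(1-2\eta)p}\le0.4^p .$$
Take a net within this set of unit vectors, of mesh $\alpha'\sqrt\eta/(2C_*)$. It has at most $1.05^p$ points if $c_*$ is small. By (S2), moving from a net point to a vector within the mesh changes at most $\eta p$ entries by more than $\alpha'/2$.

The first probability in the lemma is thus at most $4^{-p}+0.42^p$. The second bound follows because (S1) fails with probability at most $p^2\,0.53^p$. ∎

Define
$$\eta_1=\Big(\frac{\eta}{8C_*^2}\Big)^{1/2},\qquad G(\theta)=\Big(1+\frac{\eta^2\Lambda^2|\theta|^2}{144}\Big)^{-\eta P/8}.$$
We may assume that $c_*\le\min\{\eta/16,\eta_1^2\}$. By (S2), every spread matrix satisfies
$$|\theta|\le\eta_1\ \Longrightarrow\ \text{at most }\eta p/2\text{ entries of }\theta^TZ\text{ exceed }\tfrac12\text{ in absolute value}. \tag{11}$$

**Lemma 7.** *Let $1\le j\le c_*P$.*

*(a) For every $I\subseteq\{1,\ldots,j\}$, we have $\int_{\mathbb R^j}G(\theta)\prod_{i\in I}(\sigma|\theta_i|)\,d\theta\le(C/\sigma)^j$.*

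*(b) Let $Z$ be a spread $j\times p$ matrix with $0.99P\le p\le P$, let $\lambda''$ be uniform in $\{-\Lambda,\ldots,\Lambda\}^p$, and let $q\ge\sqrt P$. Then $Z\lambda''$ lies in any given axis-parallel cube of side $3q$ with probability at most $(Cq/\sigma)^j$.*

*Proof.* (a) Let $\alpha=\eta P/8$ and $d=(j+|I|)/2\le\alpha/2$. Writing $(1+|y|^2)^{-\alpha}=\Gamma(\alpha)^{-1}\int_0^\infty s^{\alpha-1}e^{-s(1+|y|^2)}ds$, we get
$$\int_{\mathbb R^j}(1+|y|^2)^{-\alpha}\prod_{i\in I}|y_i|\,dy=\pi^{(j-|I|)/2}\,\frac{\Gamma(\alpha-d)}{\Gamma(\alpha)}\le C^jP^{-d}.$$
Now substitute $y=\eta\Lambda\theta/12$.

(b) Majorizing the cube by a product of Fejér kernels bounds the probability by
$$(Cq)^j\int_{\|\theta\|_\infty\le1/(3q)}\big|\mathbb Ee^{2\pi i\theta^TZ\lambda''}\big|\,d\theta .$$
In this region $|\theta|\le\eta_1$. By (S3) and (11), at least $\eta p/2\ge\eta P/4$ entries of $\theta^TZ$ have absolute value between $\eta|\theta|$ and $\frac12$. By Lemma 1, the integrand is at most $G(\theta)$. Apply (a). ∎

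For a set of inputs $A=\{x_1,\ldots,x_j\}$, let $Z_A$ be the matrix whose rows are $z_0=(1,\ldots,1)$ and the sign vectors $z_1,\ldots,z_j$ of these inputs. We call $A$ spread if $Z_A$ is spread. The empty set is spread.

**Step 1: Sampling the two windows.** Write $\psi=\psi_h^\pm$, $\chi=\psi_L^\pm$ and $\Delta=\mu_h^\pm(g)-\mu_L^\pm(g)$. The two inputs with $z=\pm z_0$ contribute at most $2\sigma2^{-P}=o(1)$ to $\Delta$. We split the other inputs by the value of their first feature. After replacing $\varepsilon$ by $\varepsilon/3$, and at the cost of a factor 2 in probability, we may assume that $g$ is supported on one of these two classes, $\mathcal X'$. No sign vector in $\mathcal X'$ equals $\pm z_0$ or the negative of another.

Set
$$q=\max\{h,\lceil\sqrt P\rceil\},\qquad B=q/h\le2\sqrt P .$$
Let $\gamma>0$ be a small absolute constant, and assume $\zeta\le1/e$. Choose an even integer $k$, and define $m$ and $\tau$, by
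$$\frac{\gamma P}{2B\log(1/\zeta)}\le k\le\frac{\gamma P}{B\log(1/\zeta)},\qquad m=\frac k{\zeta^2},\qquad\tau=\frac{m\sigma}{h2^P}.$$
Then $k\to\infty$ as $P\to\infty$. For small $\gamma$, Lemmas 6 and 7 apply to matrices with up to $2k+1$ rows and at least $0.99P$ columns. The constants $C$ and $c$ below do not depend on $\gamma$. The assumption on $\Lambda$ gives
$$\tau\le\frac{P\sigma}{\zeta^2q2^P}\le\frac{P\Lambda}{\zeta^22^P}\le\frac12 .$$

Given $\lambda$, draw independent variables $\xi_x$, $x\in\mathcal X'$, equal to $+1$ with probability $\tau h\psi(\lambda^Tx)$, to $-1$ with probability $\tau h\chi(\lambda^Tx)$, and to $0$ otherwise. Let
$$S=\{x:\xi_x\ne0\},\qquad Y=\sum_xg(x)\xi_x,\qquad\text{so that }\mathbb E[Y\mid\lambda]=m\Delta .$$
If $|\Delta|>\varepsilon$, then $|Y|\ge\varepsilon m/2$ with conditional probability at least $\frac13$. This follows from Chebyshev's inequality when the conditional variance is at most $(\varepsilon m)^2/8$, and from the Berry–Esseen theorem otherwise. It therefore suffices to bound $\Pr[|Y|\ge\varepsilon m/2]$.

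Define the restricted $k$-th power
$$Y_k=\sum_{\substack{(x_1,\ldots,x_k)\in(\mathcal X')^k\\ \{x_1,\ldots,x_k\}\text{ spread}}}\ \prod_{i=1}^kg(x_i)\xi_{x_i}.$$
Let $\Omega$ be the event that $S$ contains a set of size at most $k$ that is not spread. Outside $\Omega$, we have $Y_k=Y^k$.

Call $(A,x)$ a *critical pair* if $A\cup\{x\}\subseteq S$, $|A|<2k$, $A$ is spread, and $A\cup\{x\}$ is not. Let $U$ be the number of critical pairs. On $\Omega$, every spread subset of $S$ of size at most $k$ is contained in the set $A$ of some critical pair. To find one, add the points of a set that is not spread, one at a time. Hence $\mathbb 1_\Omega\le U$ and $|Y_k|\mathbb 1_\Omega\le(2k)^kU$. Markov's inequality gives
$$\Pr[|Y|\ge\varepsilon m/2]\le\mathbb EU+\Big(\frac2{\varepsilon m}\Big)^k\Big(|\mathbb EY_k|+(2k)^k\,\mathbb EU\Big). \tag{12}$$

**Step 2: Critical pairs are rare.** We first show that every spread set $A=\{x_1,\ldots,x_j\}$ with $j<2k$ satisfies
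$$\Pr[A\subseteq S]\le C\sqrt P\,(C\tau q/\sigma)^j. \tag{13}$$
Divide $\mathbb Z$ into blocks of $q$ consecutive integers. The maxima of $h(\psi+\chi)$ over these blocks sum to at most 7. So $\Pr[A\subseteq S]$ is at most $(7\tau)^j$ times the largest probability that the scores $\lambda^Tx_i$ fall in $j$ prescribed blocks.

Let $W_i=\langle\lambda',z_i\rangle$, so that $2\lambda^Tx_i=2\lambda_0+W_0+W_i$. Condition on $\lambda_0$, and cover the range of $W_0$ by at most $3\Lambda P/q$ intervals of length $q$. Each interval, together with the prescribed blocks, confines $(W_0,\ldots,W_j)$ to a cube of side $3q$. By Lemma 7(b), the total probability is at most $(3\Lambda P/q)(Cq/\sigma)^{j+1}$. This proves (13).

We also need a refinement. Suppose that the sign vector of a further input $x\in\mathcal X'\setminus A$ is $\pm z_i+d$, where $0\le i\le j$ and the support $J$ of $d$ has size at most $P/100$. By the choice of $\mathcal X'$, the set $J$ is nonempty. If the columns of $Z_A$ outside $J$ form a spread matrix, then
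$$\Pr[A\cup\{x\}\subseteq S]\le C\sqrt P\,(C\tau q/\sigma)^j\cdot\tau q/\Lambda. \tag{14}$$
To see this, repeat the argument with a prescribed block for $\lambda^Tx$ as well. This confines $\langle\lambda',d\rangle$ to an interval of length $6q$. That event depends only on $(\lambda_l)_{l\in J}$ and has probability at most $Cq/\Lambda$. Condition on these coordinates, and apply Lemma 7(b) to the remaining columns.

We now count critical pairs with $|A|=j$, by counting ordered tuples and dividing by $j!$. Since $2^P\tau q/\sigma=Bm$, it is convenient to set $E_j=C\sqrt P\,(CBm)^j/j!$.

- Suppose that the sign vector of $x$ is near no row of $Z_A$. Then $Z_{A\cup\{x\}}$ satisfies (S1) but is not spread. By Lemma 6, there are at most $0.45^P2^{P(j+1)}$ such tuples. By (13), they contribute at most $0.9^PE_j$ to $\mathbb EU$.
- Otherwise, $x$ is determined by $A$, an index $i$, a sign and a set $J$. There are at most $2(j+1)1.06^P$ choices for the last three. Fix one such choice. By Lemma 6, the columns outside $J$ fail to be spread for at most a fraction $0.55^{0.99P}\le0.56^P$ of all $j$-tuples. By (13), these tuples contribute at most $0.56^PE_j$. By (14), the others contribute at most $E_j\tau q/\Lambda$, where $\tau q/\Lambda=\sqrt P\,Bm\,2^{-P}\le\zeta^{-2}P^{3/2}2^{-P}$.

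Summing over $j$, we find that for large $P$,
$$\mathbb EU\le0.91^P\sum_{j<2k}\frac{(CBm)^j}{j!}\le0.91^P\,(CB/\zeta^2)^{2k}. \tag{15}$$

**Step 3: Cancellation on spread sets.** We group the terms of $Y_k$ by the partition of $\{1,\ldots,k\}$ that records which inputs coincide. Fix a partition with blocks of sizes $a_1,\ldots,a_j$, of which $j_1$ are singletons. For distinct $x_1,\ldots,x_j\in\mathcal X'$,
$$\mathbb E\prod_{i=1}^j\xi_{x_i}^{a_i}=(\tau h)^j\,\mathbb E\prod_{i=1}^j\omega_i(\lambda^Tx_i),\qquad\omega_i=\psi+(-1)^{a_i}\chi .$$
By Fourier inversion and Lemma 1, the last expectation has absolute value at most
$$\int_{[-\frac12,\frac12]^j}\Phi(\theta)\prod_{i=1}^j|\hat\omega_i(\theta_i)|\,d\theta,\qquad\Phi(\theta)=\prod_{l=1}^P\big(1+\Lambda^2\|\alpha_l(\theta)\|_{\mathbb T}^2\big)^{-1/2}, \tag{16}$$
where $\alpha_l(\theta)=\sum_i\theta_ix_{i,l}$.

Each window is a convolution of two uniform distributions on at least $h$ consecutive integers. Hence, for $|y|\le\frac12$,
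$$|\hat\omega_i(y)|\le V(y):=2\min\{1,(2hy)^{-2}\}.$$
For a singleton block, $\omega_i$ has total mass zero and is supported in $[-2L,2L]$. In that case we also have $|\hat\omega_i(y)|\le C\zeta\sigma|y|$.

Suppose that $\{x_1,\ldots,x_j\}$ is spread. We claim that
$$\Phi(\theta)\Phi(\theta')\le G(\theta-\theta')^2\quad\text{whenever }|\theta-\theta'|\le\eta_1. \tag{17}$$
Let $d=\theta-\theta'$, and let $d_0\in[-\frac12,\frac12]$ be congruent to $\frac12\sum_id_i$ modulo 1. Then $\alpha_l(d)$ is congruent to $y_l=d_0+\frac12\sum_id_iz_{i,l}$. Apply (S3) to the vector $(d_0,d/2)$, and (11) to the vector $(0,d)$. At least $\eta P/2$ columns satisfy $\eta|d|/2\le|y_l|\le\frac34$, and so $\|\alpha_l(d)\|_{\mathbb T}\ge\eta|d|/6$. In each such column, one of $\|\alpha_l(\theta)\|_{\mathbb T}$ and $\|\alpha_l(\theta')\|_{\mathbb T}$ is at least $\eta|d|/12$. This proves (17).

We divide the integral in (16) into three parts.

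*The central ball.* On $|\theta|\le\eta_1$, (17) with $\theta'=0$ gives $\Phi\le G$. By Lemma 7(a), this region contributes at most $(C/\sigma)^j\zeta^{j_1}$.

For the rest, divide $[-\frac12,\frac12]^j$ into $q^j$ equal cubes. Their diameter is $\sqrt j/q\le\sqrt\gamma\le\eta_1$. In each cube $Q$ that is not contained in the central ball, fix a point $\theta_Q$ with $|\theta_Q|>\eta_1$. Define $\eta_2$ by $e^{-\eta_1^2}=1-3\eta_2$, and set
$$M(\theta)=\Big|\frac1P\sum_{l=1}^Pe^{2\pi i\alpha_l(\theta)}\Big| .$$
We call $Q$ *resonant* for $(x_1,\ldots,x_j)$ if $M(\theta_Q)>1-2\eta_2$.

*Resonant cubes.* For a uniformly random tuple in $\mathcal X^j$, the summands in $M(\theta_Q)$ are independent. Their common mean has modulus $\prod_i|\cos\pi\theta_{Q,i}|\le e^{-|\theta_Q|^2}\le1-3\eta_2$. By Hoeffding's inequality, $Q$ is resonant for at most a fraction $e^{-cP}$ of all tuples.

For any spread tuple, apply (17) with $\theta'$ a maximizer of $\Phi$ on $Q$. This gives $\Phi(\theta)\le G(\theta-\theta')$ on $Q$, and so $\int_Q\Phi\le(C/\sigma)^j$. Moreover,
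$$\sum_Q\ \sup_{\theta\in Q}\prod_iV(\theta_i)\le(Cq/h)^j=(CB)^j .$$
Summed over spread tuples, the resonant cubes contribute at most $2^{Pj}e^{-cP}(CB/\sigma)^j$.

*The other cubes.* Removing a common phase, we can replace $\alpha_l(\theta)$ by $\frac12\sum_i\theta_iz_{i,l}$ in the definition of $M$. By (S2), $M$ is then $\pi C_*$-Lipschitz. For small $\gamma$, it follows that $M\le1-\eta_2$ throughout each of the remaining cubes. There,
$$\eta_2P\le\sum_l(1-\cos2\pi\alpha_l(\theta))\le2\pi^2\sum_l\|\alpha_l(\theta)\|_{\mathbb T}^2 .$$
Bernoulli's inequality gives $1+\Lambda^2y^2\ge(1+\Lambda^2/4)^{4y^2}$ for $|y|\le\frac12$. Since $1+\Lambda^2/4\ge\max\{\Lambda,5/4\}$ and $j\le\gamma P$, we obtain
$$\Phi(\theta)\le(1+\Lambda^2/4)^{-\eta_2P/\pi^2}\le e^{-cP}\Lambda^{-j}.$$
We have $\int V\le C/h$ and $1/(h\Lambda)\le B/\sigma$. So these cubes contribute at most $e^{-cP}(CB/\sigma)^j$ for each spread tuple.

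We now add the three parts and use $\tau h2^P/\sigma=m$. The fixed partition contributes at most $(Cm)^j(\zeta^{j_1}+e^{-cP}B^j)$ to $|\mathbb EY_k|$. There are at most $2^kk^{k-j}$ partitions with $j$ blocks, and each has $j_1\ge2j-k$. Since $k^{k-j}m^j=m^k\zeta^{2(k-j)}$, summing over $j$ gives
$$|\mathbb EY_k|\le(Cm)^k\big(\zeta^k+e^{-cP}B^k\big). \tag{18}$$

**Step 4: Combining the bounds.** Substitute (15) and (18) into (12). If $\zeta$ is small enough in terms of $\varepsilon$, we obtain
$$\Pr[|Y|\ge\varepsilon m/2]\le\zeta^{k/2}+3e^{-cP}(B/\zeta)^{5k}.$$
Since $\log(B/\zeta)\le B\log(1/\zeta)$, our choice of $k$ gives $(B/\zeta)^{5k}\le e^{5\gamma P}$. It also gives $\zeta^{k/2}\le e^{-\gamma P/(4B)}$. Take $\gamma\le c/10$, and note that $P/B\ge\frac12\min\{P,h\sqrt P\}$. For large $P$, the constant factors from Step 1 can be absorbed into the exponent, and the theorem holds with $c_0=\gamma/10$. ∎
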